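\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Entanglement distribution at finite times in the Quantum Symmetric Simple Exclusion Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Quantum Symmetric Simple Exclusion Process on a ring of $L$ sites, started from an arbitrary number-conserving Gaussian state, and study the R\'enyi-$q$ entropy of an interval of $\ell$ sites at time $t$. For $q>1/2$, which includes the von Neumann entropy, we prove that its fluctuations are at most of order one: the variance is bounded and the tails are exponential, with constants depending only on $q$. We also prove that its distribution is Gaussian, up to an error in Wasserstein distance that decays as a power of $\min(\ell,\sqrt t)$. For intervals of extensive size, we then show that the large deviations of the entanglement spectrum, and of the entropies with $q>0$, coincide with the stationary ones as soon as $t/L^2\to\infty$. For the spectrum this time scale cannot be improved in general. The main tool is a Poincar\'e inequality for the single-particle propagator, uniform in $t$ and $L$, in which a rotation between two sites is weighted by their inverse distance.
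\end{abstract}

\maketitle

\section{Introduction}

In a quantum chain driven by noise, the entanglement of a subsystem is a random variable, and the size and shape of its fluctuations help to distinguish dynamical universality classes. For generic interacting chains they are predicted to be of Kardar-Parisi-Zhang type, that is, non-Gaussian and growing as $t^{1/3}$~\cite{NRVH}. For noisy free fermions, the basic model in which to ask the same question is the Quantum Symmetric Simple Exclusion Process (Q-SSEP)~\cite{BBJ}.

Bernard and Piroli~\cite{BP} computed the large-deviation function of the R\'enyi entropies in the stationary state of this model. There the propagator is Haar distributed, and the entanglement spectrum is a Coulomb gas. They left the dynamics as an open problem. Since then, much has been learned about the correlations of the coherences~\cite{BEHM,HB} and the typical entanglement of the boundary-driven chain~\cite{BH}. Entanglement dynamics has also been computed in variants with all-to-all hopping~\cite{BPS} or spatially periodic noise~\cite{RACA,Alba}.

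For independent noise on each bond, the finite-time results we know of concern the leading order. Swann, Bernard and Nahum~\cite{SBN} described the $\sqrt t$ growth of entanglement in a related Majorana chain, and observed numerically that the fluctuations are small. McCulloch~\cite{McC} obtained $S_q(t)=s_q\sqrt t+o(\sqrt t)$ for individual realizations of the Q-SSEP started from product states, using Macroscopic Fluctuation Theory and assuming the absence of a dynamical phase transition; see also~\cite{TD}. This leaves the distribution undetermined on all scales below $\sqrt t$.

Here we prove that, for $q>1/2$, the fluctuations of the entropy of an interval remain bounded at all times, and become Gaussian when both $t$ and the length of the interval are large. The estimates are uniform in the size of the ring and in the initial number-conserving Gaussian state. We also determine when the Coulomb gas of Ref.~\cite{BP} becomes valid. It describes events of probability $e^{-O(L^2)}$, so an argument based only on the spectral gap, which is of order $L^{-2}$, would require $t\gg L^4$. We show that $t\gg L^2$ is enough.

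For Brownian motion on the unitary group, concentration follows from the Bakry-\'Emery curvature criterion~\cite{BGL,MM}. That criterion does not apply to the Q-SSEP, whose noise acts in only $2L$ of the $L^2$ directions. As in Ref.~\cite{BG}, we therefore follow an auxiliary norm of the full gradient. Our main observation is that this norm is monotone if its weights solve the heat equation of two random walkers which are killed when they meet.

Section~\ref{sec:model} defines the model and states the results. The gradient estimate is developed in Sec.~\ref{sec:approach} and applied to typical fluctuations in Sec.~\ref{sec:typical}. Large deviations are treated in Sec.~\ref{sec:ld}, and Sec.~\ref{sec:conclusions} lists what remains open.

\section{The model}\label{sec:model}

On a ring of $L\ge4$ sites, the Q-SSEP is generated by
\be
dH_t=\sum_{k=1}^L\big(c^\dagger_{k+1}c_k\,dW^k_t+c_k^\dagger c_{k+1}\,d\bar W^k_t\big),
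\ee
where the $W^k$ are independent complex Brownian motions with $dW^k_td\bar W^k_t=dt$. A number-conserving Gaussian state, pure or mixed, is specified by its covariance matrix $G_{ij}=\langle c_j^\dagger c_i\rangle$, with $0\le G\le1$. It evolves as $G_t=U_tG_0U_t^\dagger$, where, in Stratonovich form,
\be\label{eq:sde}
dU_t=-\frac{i}{\sqrt2}\sum_h h\,U_t\circ d\beta^h_t,\qquad U_0=1 .
\ee
The $\beta^h$ are independent real Brownian motions, and $h$ runs over the $2L$ matrices $E_{k,k+1}+E_{k+1,k}$ and $i(E_{k+1,k}-E_{k,k+1})$, the $E_{ij}$ being matrix units.

Let $X^{(\ell)}$ denote the upper-left $\ell\times\ell$ block of a matrix $X$. The entropies of the interval $\mathcal A=\{1,\dots,\ell\}$ are
\be
S_q(t)=\tr\varphi_q\big(G_t^{(\ell)}\big),\qquad \varphi_q(\lambda)=\frac{\ln[\lambda^q+(1-\lambda)^q]}{1-q},\qquad 0<q<\infty,
\ee
with $q=1$ understood as a limit. We write $\sigma_t^2=\Var S_q(t)$, and $\mu_t$ for the empirical distribution of the eigenvalues of $G^{(\ell)}_t$. The value $t=\infty$ means that $U_t$ is drawn from the Haar measure $\eta$ on $U(L)$. The Wasserstein distance $W_2$ between two real random variables is the smallest $L^2$ distance over all their couplings.

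\begin{theorem}\label{th:main}
Let $q>1/2$. There are $C,c>0$, depending only on $q$, such that for all $L\geq4$, $1\le\ell<L$, $t>0$ and $0\le G_0\le1$,
\be\label{eq:main1}
\sigma_t^2\le C,\qquad \mathbb P\big(|S_q(t)-\E S_q(t)|>x\big)\le3e^{-cx}\quad(x\ge0),
\ee
and
\be\label{eq:main2}
W_2\big(S_q(t)-\E S_q(t),\,\mathcal N(0,\sigma_t^2)\big)\le C\zeta^{-c},\qquad \zeta=\min(\ell,\sqrt t).
\ee
\end{theorem}

The variance can vanish, as it does for the vacuum. The next statement identifies it at late diffusive times, and shows that it cannot stay small while the mean changes by an extensive amount.

\begin{proposition}\label{pr:size}
Let $q>1/2$, $a>0$ and $aL\le\ell<L$.

(i) If $t=\tau L^2$ with $\tau\ge1$, then $|\sigma_t^2-\sigma_\infty^2|\le C(\tau^{-c}+L^{-c})$, with $C,c>0$ depending only on $q$ and $a$.

(ii) Let $0<\tau_1<\tau_2$. There are $c>0$ and $L_0$, depending only on $q,a,\tau_1,\tau_2$, with the following property. If $L\ge L_0$ and $|\E S_q(\tau_2L^2)-\E S_q(\tau_1L^2)|\ge aL$, then $\sigma_t\ge c$ for some $t\in[\tau_1L^2,\tau_2L^2]$.
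\end{proposition}

Our last result concerns rare events.

\begin{theorem}\label{th:ld}
Let $L\to\infty$ with $\ell/L\to\xi\in(0,1)$ and $t/L^2\to\infty$. For every weakly continuous real functional $\mathcal J$ of probability measures on $[0,1]$, uniformly in $G_0$,
\be\label{eq:ld}
\frac1{\ell^2}\ln\E\, e^{\ell^2\mathcal J(\mu_t)}-\frac1{\ell^2}\ln\E\, e^{\ell^2\mathcal J(\mu_\infty)}\longrightarrow0 .
\ee
In particular, take the initial state $c_1^\dagger\cdots c_M^\dagger|0\rangle$, with $M/L$ converging in $(0,1)$. Then $\mu_t$, and $S_q(t)/\ell$ for every $q>0$, satisfy large-deviation principles at speed $\ell^2$ with the stationary rate functions. If instead $t/L^2$ stays bounded and $M=\ell$, this conclusion fails for $\mu_t$.
\end{theorem}

Below, $C$ and $c$ are positive constants which may change from line to line. They never depend on $L$, $\ell$, $t$ or $G_0$.

\section{The weighted-gradient approach}\label{sec:approach}

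We write $\|\cdot\|$ for the Hilbert-Schmidt norm and $\dist$ for the associated bi-invariant geodesic distance on $U(L)$. The diameter is $\pi\sqrt L$, and $\Lip f$ is the Lipschitz constant for this distance. For a real function $f$ on $U(L)$, the Hermitian matrix $\nabla f$, with entries $\nabla_{ij}f$, is defined by
\be
D_Af(U)=\partial_\epsilon f(e^{i\epsilon A}U)\big|_{\epsilon=0}=\tr[A\,\nabla f(U)],\qquad A=A^\dagger .
\ee
The semigroup $P_tf(U)=\E f(U_tU)$ is symmetric in $L^2(\eta)$, with generator $\mathcal L=\frac14\sum_hD_h^2$. The quadratic variation of $f(U_tU)$ grows at the rate
\be
\Gamma(f)=\frac12\sum_h(D_hf)^2=\sum_{i,j:\,d_{ij}=1}|\nabla_{ij}f|^2,
\ee
where $d_{ij}$ is the distance on the ring.

Two symmetries of Eq.~\eqref{eq:sde} will be used. Reversing the order and the sign of the increments shows that $U_t^\dagger$ has the law of $U_t$. Rotating the phases of the $W^k$ shows that $zU_tz^\dagger$ has the law of $U_t$ for every diagonal unitary $z$. We call $f$ \emph{gauge invariant} if $f(zU)=f(U)$ for all such $z$. Then $\nabla f$ has zero diagonal, and $P_tf$ is again gauge invariant. Estimates involving only $\Lip f$ extend from smooth to Lipschitz functions by convolution on the right, which preserves gauge invariance and does not increase $\Lip f$.

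A \emph{weight} is a function $m$ on $\{0,\dots,L\}$ with $m(0)=m(L)=0$, and $m(d)=m(L-d)>0$ otherwise. We specify it by its values for $1\le d\le L/2$, and set
\be
\|X\|_m^2=\sum_{i\ne j}m(d_{ij})|X_{ij}|^2,\qquad \|X\|_{1/m}^2=\sum_{i\ne j}\frac{|X_{ij}|^2}{m(d_{ij})},\qquad \Delta m(d)=2[m(d+1)+m(d-1)-2m(d)].
\ee
The operator $\Delta$ generates the separation of two independent walkers, killed when they meet.

\begin{lemma}\label{le:bochner}
Let $m_T$, $T\ge0$, be a smooth family of weights with $\partial_Tm_T\ge\Delta m_T$ on $\{1,\dots,L-1\}$, and put $\kappa_T=(\partial_Tm_T-\Delta m_T)(1)/m_T(1)^2$. For smooth gauge-invariant $f$ and all $U$, $t$,
\be\label{eq:bochner}
\|\nabla P_tf(U)\|^2_{1/m_t}+\E\int_0^t\kappa_T\,\Gamma(P_Tf)(U_{t-T}U)\,dT\le\E\|\nabla f(U_tU)\|^2_{1/m_0}.
\ee
\end{lemma}

\begin{proof}
The gradient of $U\mapsto f(VU)$ is $V^\dagger(\nabla f)(VU)V$. Hence $\nabla D_hf=(D_h-J_h)\nabla f$, where $J_hX=i[h,X]$. It follows that $v=\nabla P_Tf$ obeys
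\be
(\mathcal L-\partial_T)v=\frac14\sum_h\big(2J_hD_hv-J_h^2v\big).
\ee
Write $m=m_T$, and define $A_{ij}=v_{ij}/m(d_{ij})$ for $i\ne j$ and $A_{ii}=0$. Since $J_h$ is antisymmetric for the trace pairing,
\be
(\mathcal L-\partial_T)\|v\|_{1/m}^2=\sum_{i\ne j}\partial_Tm(d_{ij})|A_{ij}|^2+\frac12\sum_h\Big\{\|D_hv\|^2_{1/m}-2\tr[(J_hA)(D_hv)]-\tr[(J_h^2A)v]\Big\}.
\ee
By gauge invariance $D_hv$ has zero diagonal. Completing the square, the first two terms in braces are therefore at least $-\|J_hA\|_m^2$. Thus the whole brace is at least $-\frac12\partial_\epsilon^2\|e^{i\epsilon h}Ae^{-i\epsilon h}\|_m^2$ at $\epsilon=0$.

Consider the action of $\frac14\sum_h\partial_\epsilon^2$, with the sum restricted to the two matrices of the bond $(k,k+1)$. For $j\notin\{k,k+1\}$ it maps $|A_{kj}|^2$ to $|A_{k+1,j}|^2-|A_{kj}|^2$. The same holds with $k$ and $k+1$ exchanged, and for columns. The $2\times2$ block of $A$ on the bond has zero diagonal, so each rotation multiplies one of the two real components of $A_{k,k+1}$ by $\cos2\epsilon$. Hence $|A_{k,k+1}|^2$ is mapped to $-2|A_{k,k+1}|^2$. Summing over bonds and using $m(0)=0$,
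\be
\frac14\sum_h\partial_\epsilon^2\|e^{i\epsilon h}Ae^{-i\epsilon h}\|_m^2\Big|_{\epsilon=0}=\sum_{i\ne j}\Delta m(d_{ij})|A_{ij}|^2 .
\ee
We obtain $(\mathcal L-\partial_T)\|v\|^2_{1/m}\ge\sum_{i\neq j}(\partial_Tm-\Delta m)(d_{ij})|A_{ij}|^2\ge\kappa_T\Gamma(P_Tf)$. It\^o's formula along $U_sU$, with $T=t-s$, gives Eq.~\eqref{eq:bochner}.
\end{proof}

The killing at $d=0$ is analogous to the loss of one component of a tangent vector at each step of Oliveira's coupling for Kac's walk~\cite{Oliveira}.

Let $p_T$ be the weight solving $\partial_Tp_T=\Delta p_T$ with $p_0=1$. It is the survival probability of a random walk in $\{1,\dots,L-1\}$, so $p_T(d)\le Cd/\sqrt T$ and $p_T(d)\le Ce^{-cT/L^2}$. With $m_T=p_T$, Lemma~\ref{le:bochner} gives, for gauge-invariant $f$,
\be\label{eq:contraction}
\|\nabla P_tf\|_{1/p_t}\le\Lip f,\qquad \Lip P_tf\le Ce^{-ct/L^2}\Lip f .
\ee

Next we resolve the variance in time. For given $f$, $t$ and $U$, let
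\be
Q[T_1,T_2]=\int_{[T_1,T_2]\cap[0,t]}\Gamma(P_Tf)(U_{t-T}U)\,dT .
\ee
This is the quadratic variation of the martingale $X_s=P_{t-s}f(U_sU)$ over the times $s$ with $t-s\in[T_1,T_2]$. In particular, $\Var f(U_tU)=\E Q[0,\infty]$.

\begin{proposition}\label{pr:poincare}
For smooth gauge-invariant $f$, $0\le T_1\le T_2$ and $1\le T_2\le\infty$,
\be\label{eq:poincare}
\E Q[T_1,T_2]\le C\,\E\sum_{i\ne j}\frac{|\nabla_{ij}f(U_tU)|^2}{\sqrt{T_1}+d_{ij}+d_{ij}^3/T_2}.
\ee
In particular, $\Var f(U_tU)\le C\,\E\sum_{i\ne j}|\nabla_{ij}f(U_tU)|^2/d_{ij}$.
\end{proposition}

\begin{proof}
Take $m_T(d)=1+d+(d^3+12Td)/T_2+\sqrt{T_1}\,p_T(d)$. On the ring, $\Delta d\le0$ and $\Delta d^3\le12d$. The constant weight satisfies $\Delta1=-2$ at distance one and $\Delta 1=0$ elsewhere. Hence $\partial_Tm_T\ge\Delta m_T$ and $\kappa_T\ge2/m_T(1)^2$. For $T\in[T_1,T_2]$ we have $m_T(1)\le C$, and Eq.~\eqref{eq:bochner} gives the claim.
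\end{proof}

Uniform variance bounds imply exponential tails by a standard argument. Suppose that $\Var f(U_tU)\le\theta^2$ for all $t$ and $U$. By the Markov property, the conditional expectation of the remaining quadratic variation is at most $\theta^2$ at every time. Writing $Q^n$, with $Q=Q[0,\infty]$, as a time-ordered integral gives $\E Q^n\le n!\,\theta^{2n}$. For $w=\pm1/(2\theta)$, the exponential martingale and the Cauchy-Schwarz inequality give $\E e^{w(X_t-X_0)}\le(\E e^{2w^2Q})^{1/2}\le\sqrt2$. Thus
\be\label{eq:tail}
\mathbb P\big(|f(U_tU)-P_tf(U)|>x\big)\le3e^{-x/(2\theta)} .
\ee
This extends to continuous $f$ by uniform approximation. By Proposition~\ref{pr:poincare}, it holds for every gauge-invariant Lipschitz function with $\theta=C\Lip f$.

Finally, running the gradient estimate backwards in time shows that the propagator is locally close to Haar distributed.

\begin{lemma}\label{le:local}
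Let $V$ be Haar distributed in the unitary group of $R$ consecutive sites, independently of $U_t$. For gauge-invariant $f$ and every $U$,
\be
|\E f(VU_tU)-\E f(U_tU)|\le CR\,t^{-1/4}\Lip f .
\ee
\end{lemma}

\begin{proof}
Let $\tilde f(Y)$ be the average of $f(Y^\dagger zU)$ over diagonal unitaries $z$. It is gauge invariant, with $\Lip\tilde f\le\Lip f$. By the two symmetries of $U_t$, for fixed $V$ the value $P_t\tilde f(V^\dagger)$ is the average of $f(VzU_tU)$ over $z$ and $U_t$. For $V=1$ this is $\E f(U_tU)$. Its Haar average over $V$ is $\E f(VU_tU)$, because $f(VzY)=f(z^\dagger VzY)$ and $z^\dagger Vz$ has the law of $V$.

Write $V^\dagger=e^{iA}$, with $A$ supported on the $R$ sites and $\|A\|^2\le\pi^2R$. Then $\|A\|^2_{p_t}\le CR^2/\sqrt t$. Integrating the first bound of Eq.~\eqref{eq:contraction} along $e^{i\epsilon A}$ gives $|P_t\tilde f(V^\dagger)-P_t\tilde f(1)|\le\|A\|_{p_t}\Lip f$.
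\end{proof}

\section{The typical fluctuations}\label{sec:typical}

We first treat $F(U)=\tr\varphi(G^{(\ell)})$, where $G=UG_0U^\dagger$ and $\varphi$ is smooth on $[0,1]$. This function is gauge invariant. Starting the process at $U$ amounts to changing $G_0$, so all the bounds below are uniform in the starting point. Fix numbers $0<b\le K$ such that
\be
|\varphi'(\lambda)|\sqrt{\lambda(1-\lambda)}\le b,\qquad|\varphi'(\lambda)|+|\varphi''(\lambda)|\le K .
\ee
The gradient is $\nabla F=i[G,\varphi'(G^{(\ell)})\oplus0]$. Its only nonzero blocks are $-iB$ and $iB^\dagger$, where
\be
B=\varphi'(G^{(\ell)})\,G^{\rm off}
\ee
and $G^{\rm off}$ is the block of $G$ with rows in $\mathcal A$ and columns outside. From $G^2\le G$ we get $G^{\rm off}G^{{\rm off}\dagger}\le G^{(\ell)}(1-G^{(\ell)})$. Moreover, a Lipschitz function of Hermitian matrices is Lipschitz in Hilbert-Schmidt norm, with the same constant. Hence
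\be\label{eq:B}
\|B\|_{\rm op}\le b,\qquad\|B\|^2\le b^2\ell,\qquad\|B(U)-B(U')\|\le CK\dist(U,U').
\ee

\subsection{Bounded variance}

By Proposition~\ref{pr:poincare}, we need to control the entries of $B$ near the two ends of $\mathcal A$. Let
\be
N(n)=\sum_{i\in\mathcal A,\ j\notin\mathcal A,\ d_{ij}\le n}|B_{ij}|^2 .
\ee
Each row of $B$ has norm at most $b$, so
\be\label{eq:crude}
N(n)\le b^2\min(2n,\ell).
\ee
This alone would give a variance of order $\ln\zeta$. The logarithm is removed by the following estimate at time $t$:
\be\label{eq:deloc}
\E N(n)\le CbK\,n\,(n/\zeta)^{1/6}.
\ee
For $n>\zeta$ it follows from Eq.~\eqref{eq:crude}. For $n\le\zeta$, fix one end of $\mathcal A$. Let $f$ be the Hilbert-Schmidt norm of the part of $B$ formed by the $n$ consecutive rows and the (at most) $n$ consecutive columns adjacent to that end. Then $f$ is gauge invariant, $f\le b\sqrt n$ and $\Lip f\le CK$.

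Let $V$ be Haar distributed on the $R=\lfloor n^{2/3}\zeta^{1/3}\rfloor$ sites of $\mathcal A$ adjacent to the same end, and note that $n\le R\le\ell$. Since $B(VU)=VB(U)$, the average of $f(VU)^2$ over $V$ is at most $(n/R)\,b^2n$. Lemma~\ref{le:local} now gives
\be
\E f(U_t)\le bnR^{-1/2}+CKR\,\zeta^{-1/2}\le CKn^{2/3}\zeta^{-1/6}.
\ee
Using $f^2\le b\sqrt n\,f$ and adding the two ends proves Eq.~\eqref{eq:deloc}.

We apply Eq.~\eqref{eq:poincare} to the windows $[r^2,4r^2]$ with $r=2,4,8,\dots$, and to $[0,4]$, which we label by $r=1$. The denominator is at least $c(r+d_{ij}^3/r^2)$. Window $r$ therefore contributes at most $C\sum_{n\ge r}r^2n^{-3}\E N(n)$, where $n$ runs over powers of two. Summing over $r\le\sqrt T$, we find for $T\ge1$
\be\label{eq:sum}
\E Q[0,T]\le C\sum_{n=1,2,4,\dots}\frac{\E N(n)}n\min\Big(1,\frac T{n^2}\Big).
\ee
Take $T=\max(t,1)$. By Eq.~\eqref{eq:crude}, the terms with $n>\zeta$ sum to at most $Cb^2$. Each of the others is at most $C\min[b^2,bK(n/\zeta)^{1/6}]$. Hence
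\be\label{eq:var}
\Var F(U_t)\le Cb^2\ln(2K/b).
\ee
We also record two bounds, which follow from Eqs.~\eqref{eq:deloc}, \eqref{eq:sum} and from Eqs.~\eqref{eq:poincare}, \eqref{eq:B}, respectively. For $T\ge1$,
\be\label{eq:ends}
\E Q[0,T]\le CK^2(T/\zeta^2)^{1/12},\qquad\E Q[T,\infty]\le Cb^2\ell/\sqrt T .
\ee

The functions $\varphi_q$ need not be smooth at $0$ and $1$. For $q>1/2$, choose $\alpha$ with $1/2<\alpha<\min(q,1)$. The $k$th derivative of $\varphi_q$ is then bounded by $C[\lambda(1-\lambda)]^{\alpha-k}$ for $k=0,1,2$. A smooth dyadic partition of unity in the variable $\lambda(1-\lambda)$ gives a uniformly convergent series $\varphi_q=\sum_{j\ge0}\varphi^{[j]}$ of smooth functions, with
\be\label{eq:dyadic}
b_j=C\,2^{-j(\alpha-1/2)},\qquad K_j=C\,4^j .
\ee
By Eq.~\eqref{eq:var}, the standard deviation of the $j$th term is at most $C\sqrt{j+1}\,2^{-j(\alpha-1/2)}$, which is summable. Thus $\sigma_t\le C$ for all $t$ and $G_0$. Together with Eq.~\eqref{eq:tail}, this proves Eq.~\eqref{eq:main1}.

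\subsection{Gaussian shape}

We now show that the quadratic variation is nearly deterministic. The idea of applying a Poincar\'e inequality a second time is in the spirit of Ref.~\cite{Chatterjee}. For $T_1\ge1$ and $T\ge0$, let $\psi_T(U)$ be the standard deviation of $(P_{T_1}F)(U_TU)$. It is gauge invariant, and
\be\label{eq:psi}
\psi_T\le CK,\qquad\Lip\psi_T\le CK\,T_1^{-1/4}.
\ee
The first bound follows from Eq.~\eqref{eq:var} with $b=K$, since conditional expectation reduces the variance. For the second, fix $V$ and put $f(Y)=F(Y)-F(YV)$. This function is gauge invariant, and $\|\nabla f\|\le CK\dist(1,V)$ by Eq.~\eqref{eq:B}. The triangle inequality in $L^2$ and Proposition~\ref{pr:poincare}, at time $T+T_1$, give
\be
|\psi_T(U)-\psi_T(UV)|^2\le\Var\,(P_{T_1}f)(U_TU)\le CK^2\dist(1,V)^2/\sqrt{T_1}.
\ee

By scaling, take $b=K=1$. We may assume $\zeta\ge2$, as Eq.~\eqref{eq:main2} otherwise follows from the variance bound. Choose $T_1=\zeta$ and $T_2=\min(t,\zeta^4)$. If $t>T_2$ then $\zeta=\ell$. So Eq.~\eqref{eq:ends} shows that $F(U_t)-\E F(U_t)$ is within $C\zeta^{-1/24}$, in $L^2$, of the martingale increment $X_{t-T_1}-X_{t-T_2}$.

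The quadratic variation of this increment is $Q=\int\dot Q_s\,ds$, where $s\in[t-T_2,t-T_1]$ and $\dot Q_s=\Gamma(P_{t-s}F)(U_s)$. The conditional expectation of the part of $Q$ accumulated after time $s$ is $Y_s=\psi_{t-T_1-s}(U_s)^2$. Writing $Q^2$ and $(\E Q)^2$ as time-ordered integrals yields
\be\label{eq:varQ}
\Var Q=2\,\E\int(Y_s-\E Y_s)\,\dot Q_s\,ds .
\ee
By Eqs.~\eqref{eq:psi} and \eqref{eq:tail}, we have $Y_s\le C$ and
\be
\mathbb P\big(|Y_s-\E Y_s|>\zeta^{-1/8}\big)\le3e^{-c\zeta^{1/8}}.
\ee
We also need a rough deterministic bound on $\dot Q_s$. Equation~\eqref{eq:crude} implies $\sum_{i\neq j}|\nabla_{ij}F|^2/d_{ij}^3\le C$. Lemma~\ref{le:bochner} with $m_T=d^3+12Td$ then gives $\Gamma(P_TF)\le C(1+T)$, so $\dot Q_s\le C\zeta^4$. Since $\E Q\le C$, Eq.~\eqref{eq:varQ} becomes
\be
\Var Q\le C\zeta^{-1/8}+C\zeta^8e^{-c\zeta^{1/8}}\le C\zeta^{-1/8}.
\ee

By the Dambis-Dubins-Schwarz theorem~\cite{RY}, the martingale increment equals $\beta(Q)$, where $\beta$ is a Brownian motion in a filtration for which $Q$ is a stopping time. The variable $\beta(\E Q)$ is Gaussian, and
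\be
\E[\beta(Q)-\beta(\E Q)]^2=\E|Q-\E Q|\le C\zeta^{-1/16}.
\ee
Restoring $K$, we conclude that $F(U_t)-\E F(U_t)$ is within $CK\zeta^{-1/32}$ of a centered Gaussian in $W_2$.

For the entropy, apply this to the sum of the terms in Eq.~\eqref{eq:dyadic} with $4^j\le\zeta^{1/64}$. The remaining terms have total standard deviation at most $C\zeta^{-c}$. Finally, a centered variable within $\epsilon$ of some centered Gaussian is within $2\epsilon$ of the one with its own variance. This proves Eq.~\eqref{eq:main2}, and completes the proof of Theorem~\ref{th:main}.

\subsection{Size of the variance}

Let $\sigma_t(U)$ be the standard deviation of the entropy when the process starts at $U$. It is gauge invariant, and depends weakly on $U$:
\be\label{eq:cont}
|\sigma_t(U)-\sigma_t(U')|\le C\delta^c,\qquad\delta=\dist(U,U')/\sqrt\zeta+1/\zeta .
\ee
To see this, assume $\delta\le1$ and take $T_1=\delta^2\zeta^2\in[1,t]$. For smooth $\varphi$, Eq.~\eqref{eq:ends} shows that the standard deviation of $F(U_tU)$ is within $CK\delta^{1/12}$ of $\psi_{t-T_1}(U)$. By Eq.~\eqref{eq:psi}, the latter changes by at most $CK\delta^{1/2}$ between $U$ and $U'$. Truncating the series \eqref{eq:dyadic} at $4^j\le\delta^{-1/24}$ gives Eq.~\eqref{eq:cont}. We may take $c\le1$.

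\begin{proof}[Proof of Proposition~\ref{pr:size}]
(i) The second bound of Eq.~\eqref{eq:ends} holds for the entropy, because $\sum_jb_j<\infty$. For every $t'\ge t$, conditioning at time $t'-t/2$ therefore gives
\be
\sigma_{t'}^2=\E\,\sigma_{t/2}(U_{t'-t/2})^2+O(\tau^{-1/2}).
\ee
By Eq.~\eqref{eq:contraction} and Kantorovich-Rubinstein duality~\cite{Villani}, $U_{t/2}$ and $U_{t'-t/2}$ can be coupled at mean distance at most $C\sqrt L\,e^{-c\tau}$, modulo diagonal unitaries. Now use Eq.~\eqref{eq:cont}, in which $\zeta\ge cL$, and let $t'\to\infty$.

(ii) We use the argument behind thermodynamic uncertainty relations~\cite{KS}. The group $U(L)$ can be covered by $(C/\delta)^{L^2}$ operator-norm balls of radius $\delta\le1$~\cite{Szarek}, so
\be\label{eq:ball}
\eta\{U:\dist(U,1)\le\delta\sqrt L\}\ge(\delta/C)^{L^2}.
\ee
Hence there is a smooth probability density $g$, supported in this ball, with $H=\int g\ln g\,d\eta\le L^2\ln(C/\delta)$.

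For smooth $F$ and every $s\in[0,t]$, the derivative $\partial_t\int gP_tF\,d\eta$ equals $-\frac14\sum_h\int(D_hP_sg)(D_hP_{t-s}F)\,d\eta$. Integrate this identity over $s$ and apply the Cauchy-Schwarz inequality. The entropy production satisfies $\int_0^tds\int\Gamma(P_sg)/P_sg\,d\eta\le2H$, so
\be
t\,\Big|\partial_t\int gP_tF\,d\eta\Big|\le\Big[H\int g(U)\Var F(U_tU)\,d\eta(U)\Big]^{1/2}.
\ee
Integrate over $t\in[\tau_1L^2,\tau_2L^2]$, and pass to the entropy by uniform approximation at fixed $L$. The entropy has Lipschitz constant at most $C\sqrt L$, by Eq.~\eqref{eq:B}. Together with Eq.~\eqref{eq:cont}, this gives
\be
a\le C\delta+C\sqrt{\ln(C/\delta)}\,\Big[\max_{\tau_1L^2\le t\le\tau_2L^2}\sigma_t+\delta^c+L^{-c}\Big].
\ee
Choosing first $\delta$ small and then $L$ large proves the claim.
\end{proof}

\section{The large deviations}\label{sec:ld}

Theorem~\ref{th:ld} requires an estimate that survives exponential tilting. We obtain it from a transport-information inequality, in the sense of Ref.~\cite{GLWY}, for the nearest-neighbor form $\Gamma$.

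The input on a single bond is the Blaschke-Santal\'o inequality. It states that a compact symmetric set $\Omega\subset\mathbb R^n$ with nonempty interior and its polar $\Omega^\circ=\{y:x\cdot y\le1\ \forall x\in\Omega\}$ satisfy $|\Omega|\,|\Omega^\circ|\le|\mathbb B|^2$, where $\mathbb B$ is the unit ball. Its transport formulation on the sphere is known~\cite{Kolesnikov,FGSZ}; we include the short proof of the version we need.

\begin{lemma}\label{le:santalo}
Let $\nu,\nu'$ be phase-invariant probability measures on the unit sphere of $\mathbb C^2$, with relative entropies $H,H'$ with respect to the uniform measure. For every invertible $2\times2$ matrix $\mathsf S$, the infimum over couplings of $x\sim\nu$ and $y\sim\nu'$ satisfies
\be
\inf\E\big[-\ln|x^\dagger\mathsf Sy|^2\big]\le-\ln|\det\mathsf S|+\tfrac12(H+H').
\ee
\end{lemma}

\begin{proof}
By Kantorovich duality~\cite{Villani}, it suffices to bound $\int u\,d\nu+\int u'd\nu'$ for continuous phase-invariant functions with $u(x)+u'(y)\le-\ln|x^\dagger\mathsf Sy|^2$. Let $\Omega,\Omega'\subset\mathbb C^2=\mathbb R^4$ be the star-shaped sets with radial functions $e^{u/2}$ and $e^{u'/2}$. The constraint implies $\mathsf S\Omega'\subset\Omega^\circ$. Hence $|\det\mathsf S|^2\langle e^{2u}\rangle\langle e^{2u'}\rangle\le1$, where brackets denote uniform averages. Now use $2\int u\,d\nu\le H+\ln\langle e^{2u}\rangle$ and the same bound for $u'$.
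\end{proof}

\begin{proposition}\label{pr:wi}
Let $\rho$ be a smooth, positive, gauge-invariant probability density on $U(L)$, and let $I(\rho)=\int\Gamma(\ln\rho)\rho\,d\eta$. For gauge-invariant $f$,
\be\label{eq:wi}
\Big|\int f\rho\,d\eta-\int f\,d\eta\Big|\le C\sqrt{L\,I(\rho)}\,\Lip f .
\ee
\end{proposition}

\begin{proof}
For $1\le k<L$, let $\rho_k$ be the average of $\rho$ under left multiplication by the group $U(2)$ of the sites $k,k+1$. Put $H_k=\int\rho\ln(\rho/\rho_k)\,d\eta$. By gauge invariance, on each orbit of this group $\rho$ is a function on a two-sphere. The logarithmic Sobolev inequality of the sphere~\cite{BGL} gives $\sum_kH_k\le CI(\rho)$.

Let $\Pi$ be a partition of $\{1,\dots,L\}$ into intervals of length at most $R$. Let $\Pi'$ be obtained by cutting every interval of length at least two as evenly as possible. Write $\mathcal K_\Pi$ for the block-diagonal unitary group of $\Pi$, and $f_\Pi$ for the average of $f$ under left multiplication by $\mathcal K_\Pi$. We claim that
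\be\label{eq:step}
\Big|\int(f_{\Pi'}-f_\Pi)\rho\,d\eta\Big|=\Big|\int f_{\Pi'}(\rho-\rho_\Pi)\,d\eta\Big|\le C\sqrt{R\,I(\rho)}\,\Lip f .
\ee
Summing over successive halvings, from one interval down to single sites, then gives Eq.~\eqref{eq:wi}.

Consider the couplings of $U\sim\rho$ and $U'\sim\rho_\Pi$ for which $V=UU'^\dagger$ belongs to $\mathcal K_\Pi$, and define
\be
\Theta_k=-\ln|\det V^{(k)}|^2\ge0 .
\ee
This vanishes for $k=0$ and whenever $k$ is the last site of an interval. The set of couplings is compact, and $\sum_k\E\Theta_k$ is lower semicontinuous on it. The sum is finite when $V$ is Haar distributed in $\mathcal K_\Pi$ and independent of $U$. We choose a minimizer and test it against heat-bath updates, a device used for spin systems by Marton~\cite{Marton}.

Let $k$ and $k+1$ lie in the same interval. Replace $(U,U')$ by $(uU,u'U')$, with $u,u'\in U(2)$ acting on these two sites. Conditionally on $(U,U')$, let $u$ have density $\rho(uU)/\rho_k(U)$ and let $u'$ be Haar distributed. Any such choice preserves both marginals and all the $\Theta_j$ with $j\ne k$.

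Let $\mathsf S$ be the Schur complement of $V^{(k-1)}$ in $V^{(k+1)}$. Then $-\ln|\det\mathsf S|=(\Theta_{k+1}-\Theta_{k-1})/2$, and the new value of $\Theta_k$ is
\be
\Theta_{k-1}-\ln|x^\dagger\mathsf Sy|^2,\qquad x=u^\dagger e_k,\quad y=u'^\dagger e_k,
\ee
with $e_k$ the $k$th basis vector. The density of $u$ depends only on $x$ up to a phase, and its relative entropy has mean $H_k$. Couple $x$ and $y$ as in Lemma~\ref{le:santalo}, selecting nearly optimal couplings measurably in $(U,U')$. Minimality implies
\be
2\,\E\Theta_k-\E\Theta_{k-1}-\E\Theta_{k+1}\le H_k .
\ee
The Dirichlet Green function of an interval of length at most $R$ lies between $0$ and $R$. Hence $\E\Theta_k\le R\sum_jH_j$, where $j$ runs over the bonds of the same interval.

Now take $k$ to be the point where an interval is cut. By the cosine-sine decomposition, the corresponding block of $V$ is, up to left and right factors in $\mathcal K_{\Pi'}$, a direct sum of plane rotations. Their angles $\vartheta_a\in[0,\pi/2]$ satisfy $\sum_a\vartheta_a^2\le-\sum_a\ln\cos^2\vartheta_a=\Theta_k$. Adding the intervals, $\E\dist(V,\mathcal K_{\Pi'})^2\le2R\sum_jH_j$. Since $|f_{\Pi'}(U)-f_{\Pi'}(U')|\le\dist(V,\mathcal K_{\Pi'})\Lip f$, this proves Eq.~\eqref{eq:step}.
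\end{proof}

We can now compare generating functions at time $t$ with their stationary values $\Lambda(\Phi)=\ln\int e^\Phi d\eta$.

\begin{proposition}\label{pr:cgf}
Let $K\ge1$, and let $\Phi$ be gauge invariant with $\Lip\Phi\le KL^{3/2}$. For $t=\tau L^2$ with $\tau\ge1$,
\be
\sup_U\big|\ln P_te^\Phi(U)-\Lambda(\Phi)\big|\le C_K\,\tau^{-1/6}L^2,
\ee
where $C_K$ depends only on $K$.
\end{proposition}

\begin{proof}
Let $K'\ge K$, and let $\Psi$ be gauge invariant with $\Lip\Psi\le K'L^{3/2}$. By approximation we may assume that both functions are smooth. Put
\be
f_s=\ln P_se^\Phi,\qquad g_s=\ln P_se^\Psi,\qquad Z=\int e^\Psi P_te^\Phi\,d\eta,\qquad\rho_s=e^{g_s+f_{t-s}}/Z .
\ee
The functions $f_s$ and $g_s$ obey the same Lipschitz bounds as $\Phi$ and $\Psi$, and take values in the same ranges. By symmetry of the semigroup, $\rho_s$ is a probability density. Direct differentiation gives
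\be
\partial_s\int f_{t-s}\,\rho_s\,d\eta=\frac12\int\Gamma(f_{t-s})\rho_s\,d\eta,\qquad\partial_s\int g_s\,\rho_s\,d\eta=-\frac12\int\Gamma(g_s)\rho_s\,d\eta .
\ee
The oscillations of $\Phi$ and $\Psi$ are at most $\pi K'L^2$. Therefore $\int_0^tI(\rho_s)\,ds\le CK'L^2$, and $I(\rho_s)\le CK'/\tau$ for some $s$. At this time, $\int\rho_s\ln\rho_s\,d\eta\ge0$ and Proposition~\ref{pr:wi} give
\be
\ln Z\le\int(g_s+f_{t-s})\rho_s\,d\eta\le\int(g_s+f_{t-s})\,d\eta+CK'^{3/2}\tau^{-1/2}L^2 .
\ee
By Jensen's inequality, $\int f_s\,d\eta$ is nondecreasing in $s$ and at most $\Lambda(\Phi)$, and similarly for $g_s$. Thus
\be\label{eq:Z}
\ln Z\le\Lambda(\Psi)+\int f_t\,d\eta+CK'^{3/2}\tau^{-1/2}L^2 .
\ee

For the lower bound, take $\Psi=0$, so that $\ln Z=\Lambda(\Phi)$. Use Eq.~\eqref{eq:Z} at time $t/2$, together with Jensen's inequality and Eq.~\eqref{eq:contraction}:
\be
f_t(U)\ge P_{t/2}f_{t/2}(U)\ge\int f_{t/2}\,d\eta-CKe^{-c\tau}L^2\ge\Lambda(\Phi)-C_K\tau^{-1/2}L^2 .
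\ee

For the upper bound, take $\Psi=-K'L^{3/2}r$, where $r(Y)=\min_z\dist(Y,zU)$ and $z$ runs over diagonal unitaries. Let $\bar r$ be the mean of $r$ under the density $e^{\Psi-\Lambda(\Psi)}$. The relative entropy of this density is nonnegative. Hence Eq.~\eqref{eq:ball} with $\delta=1/K'$ gives
\be
K'L^{3/2}\bar r\le-\Lambda(\Psi)\le L^2\ln(CK').
\ee
By Jensen's inequality, $\ln Z-\Lambda(\Psi)\ge f_t(U)-KL^{3/2}\bar r$. Inserting this in Eq.~\eqref{eq:Z},
\be
f_t(U)\le\Lambda(\Phi)+L^2\Big[\frac K{K'}\ln(CK')+CK'^{3/2}\tau^{-1/2}\Big].
\ee
The choice $K'=K\tau^{1/5}$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ld}]
By the Stone-Weierstrass theorem, $\mathcal J$ is a uniform limit of polynomials in finitely many moments of the measure. For such a polynomial, Eq.~\eqref{eq:B} shows that $\Phi=\ell^2\mathcal J(\mu)$ has Lipschitz constant $O(L^{3/2})$. Proposition~\ref{pr:cgf} then gives Eq.~\eqref{eq:ld}.

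For the product initial state, $\mu_\infty$ is the spectral measure of a Jacobi ensemble. It satisfies a large-deviation principle at speed $\ell^2$, whose rate function is the Coulomb energy minus its minimum and has a unique zero~\cite{HP}. On a compact metric space, such a principle is equivalent to the convergence of the quantities in Eq.~\eqref{eq:ld}, for all continuous $\mathcal J$, to the corresponding variational values. This is the content of Varadhan's lemma and Bryc's converse~\cite{DZ}. The principle therefore holds for $\mu_t$ with the same rate function. Since $S_q(t)/\ell=\int\varphi_q\,d\mu_t$ and $\varphi_q$ is continuous for all $q>0$, the contraction principle transfers it to the entropies.

Finally, let $M=\ell$. The mean density solves the discrete heat equation, with initial condition the indicator of $\mathcal A$. All its Fourier modes contribute nonnegatively to $\E\tr G_t^{(\ell)}$. Keeping the constant mode and the first one gives
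\be
\E\int\lambda\,d\mu_t\ge\ell/L+c\,e^{-4\pi^2t/L^2},
\ee
with $c$ depending on $\xi$. The stationary principle would force this mean to converge to $\xi$, which is impossible if $t/L^2$ is bounded.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For the Q-SSEP on a ring, with number-conserving Gaussian initial data and $q>1/2$, the entropy of an interval equals its mean plus a fluctuation of at most order one, at every time. This fluctuation is close to Gaussian when $\min(\ell,\sqrt t)$ is large. For extensive intervals, both its variance and the large-deviation function reach their stationary values once $t\gg L^2$. The rate functions of Bernard and Piroli, with their third-order transitions, thus describe the chain at all times much longer than the diffusive one.

We have not computed the variance or the rate function for $t\lesssim L^2$. The tails in Theorem~\ref{th:main} are exponential, and we expect, but have not proved, that they can be improved to Gaussian ones. The typical fluctuations for $q\le1/2$, and the chain coupled to reservoirs, are also outside our results.

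\end{document}
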